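\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Arch}{\mathbb A}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\nxt}{next}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Decidability and Complexity of Enforcing Nonblockingness in Modular Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a composition of deterministic finite automata can be made nonblocking by local supervisors, each observing exactly the events of its own component. We classify this problem for every fixed architecture, that is, for every pattern of event sharing and every set of supervised components. If all components are supervised, the problem is decidable if and only if the groups of components that may share events are pairwise nested or disjoint. For nesting depth $d\ge1$, it is then $d$-EXPTIME-complete and finite-state supervisors suffice. A condition on paths extends the classification to architectures with unsupervised components. With a single shared event the problem is PSPACE-complete, whereas two shared events can make it undecidable.
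\end{abstract}

\section{Introduction}
Nonblockingness requires that a discrete event system can always go on to complete a task. It is a main difficulty of modular supervisory control, because supervisors that are correct separately may conflict when they run together~\cite{WR88}. Masopust~\cite{M18} studied the complexity of detecting such a conflict, including the case where the components share only one event, such as the tick of a global clock. This paper is about the question that a detected conflict raises. Given the components, are there local supervisors, each observing the events of its own component, under which the composed system is nonblocking? We call this the {\em modular nonblocking control problem}.

Existing methods add a coordinator~\cite{KMS12}, enforce sufficient conditions for the absence of conflicts~\cite{MS22}, or ask for a given language to be achieved exactly~\cite{KMS16}. There is a reason for these restrictions. Nonblocking decentralized control of a monolithic plant is undecidable for supervisors with incomparable observations~\cite{Thistle,Tripakis}; see also~\cite{LSS16}. In the synthesis of synchronous distributed systems from global specifications, incomparable information is precisely what causes undecidability~\cite{PR90,FS05}. Local supervisors have incomparable observations as soon as their components have private events.

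Nevertheless, the problem is decidable for a large class of modular systems. Theorem~\ref{main} characterizes the decidable architectures and determines the complexity for each of them. If every component has a supervisor, the condition is that the groups of components sharing events are nested or disjoint (Corollary~\ref{laminar}). No condition on the automata, such as the observer property, is needed. One shared event is treated in Theorem~\ref{one} and two shared events in Theorem~\ref{two}.

Earlier decidable classes with incomparable information assume separate local specifications in a synchronous model~\cite{MT01}, information that becomes totally ordered again and again~\cite{BMB}, or controllers that exchange their entire past when they synchronize~\cite{GGMW}. Here the requirement couples all components, the observations may stay incomparable forever, and the supervisors exchange nothing.

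The main step is Lemma~\ref{schedule}. It implies that a subsystem needs only a bounded memory of the events it does not share, whatever the rest of the system is. We then treat a group of supervisors as one decision maker that sees their common events. This idea, and a stochastic analogue of Lemma~\ref{leaf}, come from the common information approach~\cite{NMT13,Mahajan}. The lower bounds adapt the nested counters used for games with hierarchical information~\cite{PR79} and Minsky's encoding of counters~\cite{Minsky}.

\section{Preliminaries}
We assume familiarity with supervisory control~\cite{CL08}. Alphabets are finite. The projection that erases all events outside $\Gamma$ is denoted by $\pi_\Gamma$.

A {\em system\/} $E$ over $\Sigma$ consists of a nonempty prefix-closed language $L(E)\subseteq\Sigma^*$ and a marked language $L_m(E)\subseteq L(E)$. The languages need not be regular. The system is {\em nonblocking\/} if $\overline{L_m(E)}=L(E)$. A deterministic finite automaton (DFA), whose transition function may be partial, is identified with the system it defines.

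The {\em parallel composition\/} $E_1\|E_2$ generates (marks) the strings whose projections to the two alphabets are generated (marked) by $E_1$ and $E_2$. Strings $s_1\in L(E_1)$ and $s_2\in L(E_2)$ are {\em compatible\/} if they have the same projection to the common events. This holds iff they are the projections of a string of $E_1\|E_2$. Hence $E_1\|E_2$ is nonblocking iff every compatible pair can be extended to a compatible pair of marked strings.

A {\em modular plant\/} consists of DFAs $\A_i=(Q_i,\Sigma_i,\delta_i,q_{0,i},F_i)$ and sets $\Sigma_{c,i}\subseteq\Sigma_i$ of controllable events, $i=1,\ldots,n$. A {\em pattern\/} for $\A_i$ is a subset of $\Sigma_i$ containing $\Sigma_i\setminus\Sigma_{c,i}$. A {\em local supervisor\/} $S_i$ maps $L(\A_i)$ to patterns. It is {\em finite-state\/} if its value on $s$ is determined by the state of a finite automaton that reads $s$. The closed loop $S_i/\A_i$ generates $\eps$, and it generates $sa$ iff it generates $s$, $sa\in L(\A_i)$, and $a\in S_i(s)$. It marks those of its strings that $\A_i$ marks.

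A {\em solution\/} is a tuple of local supervisors such that $\|_{i=1}^n S_i/\A_i$ is nonblocking. Only the composition is required to be nonblocking; cf.\ Remark~\ref{variants}. The modular nonblocking control problem asks whether a given plant has a solution.

This formulation covers regular specifications. To impose a specification $K$, add a complete DFA marking $K$ as a component without controllable events. This component disables nothing, and a solution must keep it possible to reach a string marked by both the plant and the specification.

The {\em domain\/} of an event $a$ is the set $\{i\mid a\in\Sigma_i\}$. The event is {\em private\/} if its domain is a singleton, and {\em shared\/} otherwise. An {\em architecture\/} is a triple $\Arch=(n,H,I)$. Here $H$ is a family of subsets of $\{1,\ldots,n\}$ with at least two elements each, called {\em channels}, and $I\subseteq\{1,\ldots,n\}$ is the set of {\em supervised\/} components. A plant has architecture $\Arch$ if the domain of every shared event is a channel and $\Sigma_{c,i}=\emptyset$ for $i\notin I$. The number of events is not restricted.

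A {\em bypass\/} between distinct supervised components $i$ and $j$ is a sequence of channels $D_1,\ldots,D_k$ such that $i\in D_1$, $j\in D_k$, consecutive channels intersect, and no channel of the sequence contains both $i$ and $j$. Thus a bypass connects $i$ with $j$ while avoiding all events they have in common. In a shortest bypass between $i$ and $j$, we have $k\ge2$, component $i$ belongs only to $D_1$, component $j$ belongs only to $D_k$, and nonconsecutive channels are disjoint.

The {\em depth\/} of $\Arch$ is the largest $d$ for which there are channels with
\begin{equation}\label{chain}
D_1\cap I\supsetneq D_2\cap I\supsetneq\cdots\supsetneq D_d\cap I\ne\emptyset\,.
\end{equation}

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $d$-EXPTIME consists of the problems decidable in time $\exp_d(m^{O(1)})$ on inputs of size $m$. For $d\ge1$, these are the problems decidable by alternating Turing machines in space $\exp_{d-1}(m^{O(1)})$~\cite{CKS}. Hardness refers to polynomial-time reductions.

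\section{Complexity of Enforcing Nonblockingness}
A composition of systems with disjoint alphabets is nonblocking iff each of them is. For a fixed architecture of depth zero, the problem therefore splits into monolithic problems and is solvable in polynomial time~\cite{CL08}. Our main result covers all other architectures.

\begin{thm}[Modular nonblocking control]\label{main}
Let $\Arch$ be a fixed architecture of depth $d\ge1$, and consider plants with architecture $\Arch$.
\begin{enumerate}
\item If $\Arch$ has no bypass, then the existence of a solution is $d$-EXPTIME-complete. If a plant of size $m$ has a solution, then one can compute a solution whose supervisors have at most $\exp_d(m^{O(1)})$ states.
\item If $\Arch$ has a bypass, then the existence of a solution is undecidable, and so is the existence of a finite-state solution.
\end{enumerate}
Both lower bounds hold even if only private events are controllable.
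\end{thm}

The proof consists of Theorems~\ref{upper}, \ref{lower}, and~\ref{undec} below. We first state the case where every component has a supervisor.

\begin{cor}\label{laminar}
Let $\Arch$ be a fixed architecture in which all components are supervised. The modular nonblocking control problem for $\Arch$ is decidable iff every two channels are nested or disjoint.
\end{cor}
\begin{IEEEproof}
If $D_1$ and $D_2$ intersect and are not nested, they form a bypass between any $i\in D_1\setminus D_2$ and $j\in D_2\setminus D_1$. Conversely, take a shortest bypass between $i$ and $j$. Its channels $D_1$ and $D_2$ intersect, and $i\in D_1\setminus D_2$. Moreover, $D_2\not\subseteq D_1$, because $D_2$ contains $j$ or meets $D_3$.
\end{IEEEproof}

\begin{example}
Let four supervised machines share a clock, and let the cells $\{1,2\}$ and $\{3,4\}$ each share further events. This architecture has depth two and no bypass, so the problem is 2-EXPTIME-complete. For a line of three supervised machines with channels $\{1,2\}$ and $\{2,3\}$, it is undecidable.

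Decentralized control of a monolithic plant is also a special case, provided that every supervisor observes the events it controls. The plant is an unsupervised component, and each supervisor gets a one-state component with self-loops under its observable events. There is a bypass iff two supervisors have incomparable sets of observable events.
\end{example}

\subsection{Bounding the Memory of a Subsystem}
We describe controlled subsystems in a uniform way. A {\em unit\/} is a structure $\M=(Q,\Sigma,O,C,\delta,q_0,F)$. Here $O\subseteq\Sigma$ is the set of observable events, $C$ is a finite nonempty set of {\em commands}, and $(Q,\Sigma,\delta_c,q_0,F)$ is a DFA for every $c\in C$. A {\em strategy\/} is a map $\sigma\colon O^*\to C$. In the closed loop $\sigma/\M$, the string $\eps$ leads to $q_0$. If $s$ leads to $q$ and $c=\sigma(\pi_O(s))$, then $sa$ is generated iff $\delta_c(q,a)$ is defined, and it leads to that state. A string is marked if it leads to $F$. Let $\Z(\M)$ denote the set of all closed loops of $\M$.

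Let $\Z$ be a set of systems over $\Sigma$, and let $\Gamma\subseteq\Sigma$. A {\em $\Gamma$-environment\/} is any system $E$ whose alphabet meets $\Sigma$ only in events of $\Gamma$. We may assume that its alphabet contains $\Gamma$, since adding the missing events by inverse projection does not change its composition with a system over $\Sigma$. A subset $\Z'\subseteq\Z$ is {\em $\Gamma$-sufficient\/} if, for every $\Gamma$-environment $E$, whenever $Z\|E$ is nonblocking for some $Z\in\Z$, it is nonblocking for some $Z\in\Z'$. In this subsection we write $\pi$ for $\pi_\Gamma$.

For a single component, it is enough to know the current state and the history of shared events. For $\Gamma\subseteq\Sigma_i$, let $\A_i^\Gamma$ be the unit with the states, alphabet, and marking of $\A_i$ and with observable events $\Gamma$. Its commands are the maps $c$ from $Q_i$ to patterns, and $\delta_c(q,a)=\delta_i(q,a)$ if $a\in c(q)$. Otherwise $\delta_c(q,a)$ is undefined.

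\begin{lem}\label{leaf}
The set $\Z(\A_i^\Gamma)$ is a $\Gamma$-sufficient subset of the set of all closed loops $S/\A_i$.
\end{lem}
\begin{IEEEproof}
A strategy $\sigma$ has the same closed loop as the supervisor
\begin{equation}\label{back}
s\mapsto\sigma(\pi(s))(\delta_i(q_{0,i},s))\,,
\end{equation}
which proves the inclusion.

Let $(S/\A_i)\|E$ be nonblocking. Define $\sigma(w)(q)$ as the least pattern containing $S(s)$ for all $s\in L(S/\A_i)$ with $\pi(s)=w$ and $\delta_i(q_{0,i},s)=q$. Call $s\in L(S/\A_i)$ a {\em twin\/} of $t\in L(\sigma/\A_i^\Gamma)$ if both strings have the same projection and lead to the same state.

Every $t$ has a twin, by induction on its length. Indeed, if $ta$ is generated, then $a\in S(s)$ for some twin $s$ of $t$, and $sa$ is a twin of $ta$. Next, if $s$ is a twin of $t$ and $sz\in L(S/\A_i)$, then induction on $z$ shows that $tz$ is generated and has the twin $sz$.

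If $t$ is compatible with $e\in L(E)$, then so is a twin $s$ of $t$. The pair $(s,e)$ has a compatible marked extension $(sz,e')$. Then $(tz,e')$ is such an extension of $(t,e)$.
\end{IEEEproof}

For a general unit this argument fails, because the strategy does not know the state and commands cannot be united. We shall instead use different commands at different times.

Fix a unit $\M$, a set $\Gamma\subseteq O$, and a $\Gamma$-environment $E$. For $X\subseteq Q$ and $c\in C$, let $\cl(X,c)$ be the set of states reachable from $X$ under $\delta_c$ by unobservable strings. For $a\in O$, let
\[
\nxt(X,c,a)=\{\delta_c(q,a)\mid q\in\cl(X,c)\}\,,
\]
where undefined values are omitted.

Let $q\in\cl(X,c)$, and let $\checkmark$ be a new symbol. A {\em step\/} from $(X,q)$ under $c$ consists of an unobservable string $u$ and a {\em label\/} $g\in O\cup\{\checkmark\}$. If $g=\checkmark$, we require that $\delta_c(q,u)\in F$. If $g\in O$, we require that $q'=\delta_c(q,ug)$ is defined. The step then leads to $(X',q')$ with $X'=\nxt(X,c,g)$; note that $q'\in X'$. A step is a {\em move\/} if $g\in O\setminus\Gamma$, and an {\em exit\/} otherwise.

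For $e\in L(E)$, the {\em ready set\/} $R(e)$ contains $g\in\Gamma$ if $e$ has an extension in $L(E)$ with projection $\pi(e)g$. It contains $\checkmark$ if $e$ has a marked extension with projection $\pi(e)$.

Consider a family of sets $C_w(X)\subseteq C$, for $w\in\Gamma^*$ and nonempty $X\subseteq Q$. The set $X$ is {\em live at $w$\/} if $C_w(X)\ne\emptyset$. A {\em $w$-route\/} is a sequence of zero or more consecutive moves followed by one exit, where every step from a pair $(X,q)$ is under a command of $C_w(X)$. The family is a {\em certificate\/} if $\{q_0\}$ is live at $\eps$ and the following conditions hold whenever $X$ is live at $w$.
\begin{itemize}
\item[(C1)] For $c\in C_w(X)$ and $a\in O$, the set $\nxt(X,c,a)$ is empty or live at $w\pi(a)$.
\item[(C2)] For $c\in C_w(X)$, $q\in\cl(X,c)$, and $e\in L(E)$ with $\pi(e)=w$, there is a step from $(X,q)$ under $c$ that is a move or has its label in $R(e)$.
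\item[(C3)] For $q\in X$ and $e\in L(E)$ with $\pi(e)=w$, there are $g_1,\ldots,g_r\in\Gamma$, $r\ge0$, with two properties. First, $e$ has a marked extension with projection $wg_1\cdots g_r$. Second, from $(X,q)$ one can follow a $w$-route, then a $wg_1$-route, and so on up to a $wg_1\cdots g_r$-route, with exit labels $g_1,\ldots,g_r,\checkmark$.
\end{itemize}
The exit label of the first route in (C3) belongs to $R(e)$.

\begin{lem}\label{cert}
If $(\sigma/\M)\|E$ is nonblocking for some strategy $\sigma$, then there is a certificate.
\end{lem}
\begin{IEEEproof}
Let $X_\eps=\{q_0\}$ and $X_{ha}=\nxt(X_h,\sigma(h),a)$ for $h\in O^*$ and $a\in O$. By induction on $h$, the set $\cl(X_h,\sigma(h))$ consists of the states reached by the strings of $\sigma/\M$ with observation $h$. For nonempty $X$, put
\[
C_w(X)=\{\sigma(h)\mid \pi(h)=w,\ X_h=X\}\,.
\]
Then $\{q_0\}$ is live at $\eps$ and (C1) holds.

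Let $q\in\cl(X_h,\sigma(h))$ and $\pi(e)=\pi(h)$. Some string $s$ with observation $h$ leads to $q$, and the compatible pair $(s,e)$ has a compatible marked extension $(sz,e')$. Cut $z$ after every observable event. The pieces are consecutive steps from $(X_h,q)$ under commands of the family, the last of them with label $\checkmark$. The first step is under $\sigma(h)$ and proves (C2). Grouping the steps into routes proves (C3), with $g_1\cdots g_r=\pi(z)$.
\end{IEEEproof}

We now define a unit $\M^\Gamma$ over $\Sigma$ that observes only $\Gamma$ and does not depend on $E$. Let
\[
\ell=|Q|\,2^{|Q|}\qquad\text{and}\qquad N=\ell\,(1+\ell\,2^{|\Gamma|+1})\,.
\]
The states of $\M^\Gamma$ are the triples $(q,X,k)\in Q\times2^Q\times\mathbb Z_N$. The initial state is $(q_0,\{q_0\},0)$, and a triple is marked if $q\in F$. The commands, called {\em schedules}, are all maps $f\colon\mathbb Z_N\times2^Q\to C$. With $c=f(k,X)$, an event $a$ is possible in $(q,X,k)$ under $f$ iff $q'=\delta_c(q,a)$ is defined. It leads to
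\[
\begin{array}{ll}
(q',X,k) & \text{if } a\notin O,\\
(q',\nxt(X,c,a),k+1) & \text{if } a\in O\setminus\Gamma,\\
(q',\nxt(X,c,a),0) & \text{if } a\in\Gamma.
\end{array}
\]

Under a strategy for $\M^\Gamma$, the pair $(X,k)$ can be maintained by observing $O$. Hence the strategy translates to a strategy for $\M$ with the same closed loop, and $\Z(\M^\Gamma)\subseteq\Z(\M)$. For a finite-state strategy, the translation multiplies the number of states by at most $N2^{|Q|}$.

\begin{lem}[Bounded memory]\label{schedule}
If there is a certificate, then $(\rho/\M^\Gamma)\|E$ is nonblocking for some strategy $\rho$. Consequently, $\Z(\M^\Gamma)$ is a $\Gamma$-sufficient subset of $\Z(\M)$.
\end{lem}
\begin{IEEEproof}
The second statement follows from the first and Lemma~\ref{cert}. To prove the first, we construct schedules under which the unit can always reach an exit that the environment accepts. We then assign these schedules to the words of $\Gamma^*$.

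A schedule $f$ is {\em $w$-legal\/} if $f(k,X)\in C_w(X)$ for all $k$ and all $X$ live at $w$. A {\em $w$-position\/} of $f$ is a state $(q,X,k)$ with $X$ live at $w$ and $q\in\cl(X,f(k,X))$. The steps from this position are the steps from $(X,q)$ under $f(k,X)$. By (C1), a move under a $w$-legal schedule leads to a $w$-position again. A $w$-legal schedule is {\em $w$-fair\/} if, from each of its $w$-positions and for each $e\in L(E)$ with $\pi(e)=w$, some sequence of moves leads to an exit with label in $R(e)$.

{\em Claim.} For every $w$ there is a $w$-fair schedule. Moreover, given one $w$-route from $(X,q)$ with $q\in X$, the schedule can be chosen so that a route with the same exit can be executed from $(q,X,0)$.

To prove the claim, note that a route visiting a pair twice can be shortened without changing its exit. We may thus assume that all routes have at most $\ell$ steps. Divide the counter values into blocks of length $\ell$, numbered from $0$ to $\ell2^{|\Gamma|+1}$. Consider a route whose steps are from $(X_t,q_t)$ under $c_t$, for $t=0,1,\ldots$. To {\em install\/} it in block $j$ means to set $f(j\ell+t,X_t)=c_t$. We define the blocks in increasing order. In each block, the values not set in this way are chosen legally but otherwise arbitrarily.

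Install the given route, if any, in block $0$. Assign one further block to each triple $(X,q,R)$ such that $X$ is live at $w$, $q\in X$, and $R=R(e)$ for some $e$ with $\pi(e)=w$. There are enough blocks for this. Suppose that the triple has block $j$. Start in $(q,X,0)$ and apply (C2) repeatedly under the blocks already defined. Either we find an exit with label in $R$, or after $j\ell$ moves we reach a state $(q',X',j\ell)$ with $q'\in X'$ and $X'$ live at $w$. In the latter case, (C3) gives a $w$-route from $(X',q')$ with exit label in $R$, which we install in block $j$. In both cases, such an exit can be reached from $(q,X,0)$.

Now take any $w$-position and any $e$ with $\pi(e)=w$. By (C2), we either find an exit with label in $R(e)$ or keep moving until the counter returns to $0$. We are then in a state $(q,X,0)$ with $q\in X$, and the triple $(X,q,R(e))$ has been treated. This proves the claim.

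We define $\rho$ in stages so that each $\rho(w)$ is $w$-fair. There are countably many pairs $(p,e)$ of a state $p$ of $\M^\Gamma$ and a string $e\in L(E)$. List them in an infinite sequence, with repetitions if necessary, and devote one stage to each entry. Between stages, $\rho$ is defined exactly on the words shorter than some bound $b$. Initially $b=0$.

At the stage for $(p,e)$, increase $b$ by at least one and beyond $|\pi(e)|$, assigning arbitrary fair schedules to the new words. Let $w=\pi(e)$. If $p$ is not a $w$-position of $\rho(w)$, the stage ends. Otherwise, fairness gives moves from $p$ to an exit with a label $g\in R(e)$. If $g=\checkmark$, the unit and the environment both reach marking without any event of $\Gamma$, and the stage ends. If $g\in\Gamma$, extend $e$ to a string with projection $wg$. The unit is then in a state $(q,X,0)$ with $q\in X$ and $X$ live at $wg$. This state is a $wg$-position of every schedule, so we can repeat the argument.

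Unless the stage ends earlier, we arrive in this way at a state $(q,X,0)$ and an extension $e'$ of $e$ such that $w'=\pi(e')$ has length $b$. Apply (C3) to $(X,q)$ and $e'$. It gives one route for each of the words
\[
w',\quad w'g_1,\quad\ldots,\quad w'g_1\cdots g_r\,.
\]
These words are distinct, and $\rho$ is not yet defined on them. For each of them, choose the fair schedule that the claim gives for its route. The unit can then reach marking with projection $w'g_1\cdots g_r$, and so can the environment. Finish the stage by increasing $b$ by $r+1$ and filling in the missing values with fair schedules.

No value is ever changed, and every word eventually gets one. Let $s\in L(\rho/\M^\Gamma)$ and $e\in L(E)$ be compatible. By (C1) and induction on $s$, the state $p$ reached by $s$ is a $\pi(e)$-position of $\rho(\pi(e))$. The possible continuations of $s$ depend only on $p$ and $\pi(e)$. Hence the stage for $(p,e)$ provides a compatible marked extension of $(s,e)$.
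\end{IEEEproof}

Without an environment, we obtain an algorithm for centralized nonblocking control under partial observation. That problem is known to be decidable~\cite{YL06}. We need the following form of the result.

\begin{lem}\label{root}
Whether a unit $\M$ has a nonblocking closed loop can be decided in time polynomial in $2^{|Q|}$, $|C|$, and $|\Sigma|$. If it has one, a corresponding strategy with $2^{O(|Q|)}$ states can be computed.
\end{lem}
\begin{IEEEproof}
Let $\Gamma=\emptyset$, and let $E$ be the system over the empty alphabet that marks $\eps$. By Lemmas~\ref{cert} and~\ref{schedule}, we have to decide whether there is a certificate. A family is now a set of pairs $(X,c)$. Condition (C2) says that every $q\in\cl(X,c)$ has a step, and (C3) says that every $(X,q)$ with $q\in X$ has a route.

Start with all pairs. Repeatedly delete a pair that violates (C1) or (C2), or all pairs of a set $X$ that violates (C3). Each test is a graph search. The conditions on a given pair or set are preserved when the family grows, so no pair of a certificate is ever deleted. Thus a certificate exists iff $\{q_0\}$ is live at the end.

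In that case, construct an $\eps$-fair schedule as in the claim. The only exit label is $\checkmark$, so this schedule makes $\M^\emptyset$ nonblocking. It translates to a strategy for $\M$ with at most $N2^{|Q|}$ states.
\end{IEEEproof}

\subsection{Architectures without a Bypass}
We now arrange the components in a forest. Every node $v$ consists of a set $U_v$ of components and a family $H_v\subseteq H$ of subsets of $U_v$ such that the hypergraph $(U_v,H_v)$ is connected. The roots are the connected parts of $(\{1,\ldots,n\},H)$. Let $I_v=U_v\cap I$. The node $v$ is a leaf if $I_v=\emptyset$ or $|U_v|=1$. Otherwise it is an inner node, we put
\[
\Delta_v=\{D\in H_v\mid I_v\subseteq D\}\,,
\]
and the children of $v$ are the connected parts of $(U_v,H_v\setminus\Delta_v)$.

\begin{lem}\label{forest}
If $\Arch$ has depth $d$ and no bypass, then every branch of the forest has at most $d$ inner nodes.
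\end{lem}
\begin{IEEEproof}
We first show that $\Delta_v\ne\emptyset$ for every inner node $v$. Some channel of $H_v$ meets $I_v$. Choose $D\in H_v$ such that $D\cap I$ is nonempty and maximal under inclusion, and suppose that there is $j\in I_v\setminus D$. Take a shortest sequence $D=D_1,\ldots,D_k$ of consecutively intersecting channels of $H_v$ with $j\in D_k$. Only $D_k$ contains $j$. For every $i\in D\cap I$, the sequence is not a bypass between $i$ and $j$, and therefore $i\in D_k$. Thus $D_k\cap I\supsetneq D\cap I$, a contradiction. Hence $D\in\Delta_v$ and $I_v=D\cap I$.

Similarly, an inner child $u$ of $v$ satisfies $I_u=D'\cap I$ for some $D'\in H_u$. Since $D'\notin\Delta_v$, we have $I_u\subsetneq I_v$. The inner nodes of a branch thus give a chain of the form~\eqref{chain}.
\end{IEEEproof}

\begin{thm}[Upper bound]\label{upper}
For a fixed architecture of depth $d\ge1$ without a bypass, the modular nonblocking control problem is in $d$-EXPTIME. If a plant of size $m$ has a solution, then a solution with at most $\exp_d(m^{O(1)})$ states can be computed.
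\end{thm}
\begin{IEEEproof}
Different trees share no events and can be treated separately. A tree consisting of a leaf is a monolithic problem of polynomial size. Consider any other tree.

For an inner node $v$, let $V_v$ be the set of events whose domain belongs to $\Delta_u$, where $u$ is $v$ or an ancestor of $v$. Then $V_v\subseteq\Sigma_i$ for every $i\in I_v$. Moreover, if a component in a child of $v$ shares an event with a component outside that child, then the event belongs to $V_v$.

We define a unit $\M_v$ with observable events $V_v$, from the leaves upwards. To every child $u$ of $v$, we first assign a unit that observes $V_v$.
\begin{itemize}
\item If $u$ is a supervised component $i$, take $\A_i^{V_v}$.
\item If $I_u=\emptyset$, take $\|_{i\in U_u}\A_i$ with a single command, and add self-loops under the events of $V_v$ that are missing from its alphabet. The loops do not change the composition with the other children.
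\item If $u$ is an inner node, take $\M_u^{V_v}$. This is defined because $V_v\subseteq V_u$.
\end{itemize}
Let $\M_v$ be the product of these units. Its commands are tuples of their commands, and its DFA for a tuple is the synchronous product of their DFAs. All factors observe the same events. Hence a strategy for $\M_v$ is a tuple of strategies for the factors, and its closed loop is the composition of their closed loops.

Let $\Z_v$ be the set of all systems $\|_{i\in U_v}S_i/\A_i$. We show by induction that $\Z(\M_v)$ is a $V_v$-sufficient subset of $\Z_v$. The inclusion follows from the translations of strategies described above. Now let $E$ be a $V_v$-environment, and let $Z_u\in\Z_u$, for the children $u$ of $v$, be such that $(\|_uZ_u)\|E$ is nonblocking. We replace the systems $Z_u$ one at a time, keeping the composition nonblocking. For each $u$, the composition of $E$ with the current systems of the other children is a $V_v$-environment. If $u$ is a supervised leaf, apply Lemma~\ref{leaf}. If $I_u=\emptyset$, there is nothing to replace. If $u$ is an inner node, the induction hypothesis replaces $Z_u$ by a closed loop of $\M_u$, and Lemma~\ref{schedule} replaces that by a closed loop of $\M_u^{V_v}$. The result is a closed loop of $\M_v$.

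Consequently, the components of the tree have a solution iff the unit of the root has a nonblocking closed loop.

Say that a unit has {\em rank $k$\/} if it has at most $\exp_k(m^{O(1)})$ states and $\exp_{k+1}(m^{O(1)})$ commands. Since $n$ is fixed, the units of the leaves have rank $0$, and products preserve the rank. The unit $\M^\Gamma$ has $2^{O(|Q|+|\Gamma|)}$ states and $|C|^{N2^{|Q|}}$ commands, so this construction raises the rank by at most one. By Lemma~\ref{forest}, the unit of the root has rank $d-1$. We can construct it and apply Lemma~\ref{root} in time $\exp_d(m^{O(1)})$.

The resulting strategy has at most $\exp_d(m^{O(1)})$ states. Translating it down the tree, and finally by~\eqref{back}, keeps a bound of this form.
\end{IEEEproof}

\begin{remark}\label{variants}
Decidability without a bypass extends to two variants of the problem.

First, one may require the closed loop to contain a given prefix-closed regular language $J\subseteq L(\|_i\A_i)$. This means that $\pi_{\Sigma_i}(J)\subseteq L(S_i/\A_i)$ for all $i$. Refine the states of $\A_i$ by those of a complete DFA for $\pi_{\Sigma_i}(J)$. The requirement then says that certain events are enabled in certain states. Such patterns are closed under union, so Lemma~\ref{leaf} holds with the commands restricted accordingly. The rest of the proof is unchanged.

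Second, suppose that every shared event is controllable in all components of its domain. Then one may also require each $S_i/\A_i$ to be nonblocking. Indeed, let $L$ be the language generated under a solution. Since all uncontrollable events are private, $\pi_{\Sigma_i}(L)$ is controllable with respect to $\A_i$. The supervisors generating these projections have nonblocking closed loops, whose composition again generates $L$.
\end{remark}

\subsection{Lower Bounds}
Both lower bounds use the following games. A {\em query game\/} has a team of players and a {\em referee}, which is a finite directed graph with an initial node and three kinds of nodes. In a choice node, the referee may move to any successor. A query node specifies a player $j$ and a question $x$, and it has a successor for each answer $y$ from a finite nonempty set. The rejecting node has no successor.

The {\em record\/} of a play is the sequence of the triples $(j,x,y)$ of its queries. A strategy of a player determines the answer from the current question and the record so far. It is {\em based on\/} a set $J$ of players if it uses only the question and the subsequence of the triples of players in $J$. The team {\em wins\/} if no play consistent with its strategies reaches the rejecting node.

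A {\em layout\/} of the game in $\Arch$ assigns distinct components to the referee and to the players, where the players get supervised components. It also assigns a {\em line\/} to every player. This is a sequence of distinct components from the referee to the player, together with a channel for each {\em hop}, that is, for each pair of consecutive components, containing both of them. Let $J(j)$ be the set of players whose lines use a channel containing the component of player $j$.

\begin{lem}\label{game}
For a fixed layout in $\Arch$, a query game can be transformed in polynomial time into a plant with architecture $\Arch$ in which only private events are controllable, such that the following holds.
\begin{enumerate}
\item If the team wins with the strategy of each $j$ based on $\{j\}$, then the plant has a solution. It is finite-state if the strategies are.
\item If the plant has a solution, then the team wins with the strategy of each $j$ based on $J(j)$.
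\end{enumerate}
\end{lem}
\begin{IEEEproof}
For every hop of every line and every question or answer, take a new event whose domain is the channel of the hop. The automaton of the referee follows the graph, using private events in choice nodes. In a query node, it executes the question event of the first hop and waits for an answer event of that hop. Each inner component of a line gets a relay automaton. After a question on the preceding hop, the relay executes the same question on the following hop, and it passes answers back in the same way.

After a question on the last hop, the automaton of the player enters a {\em deciding\/} state. For each answer $y$, a private controllable event leads from there to a state in which the player executes the answer event for $y$ and returns to its initial state. No other events are controllable.

Each component is the composition of the automata assigned to it, or a single state if there are none. It has self-loops in all states under the remaining events whose domain contains it. All states of the automata are marked except the rejecting and the deciding ones.

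At most one message is in transit at any time. The strings of the plant therefore correspond to plays, possibly ending with an unfinished query. Supervisors form a solution iff the rejecting state is unreachable and some answer is enabled whenever a deciding state is reached.

For the first statement, let each supervisor enable just the answer prescribed by the strategy. For the second, let each player give the least answer that its supervisor enables. Each triple of the record produces a fixed string of events, and component $j$ sees none of them unless the triple belongs to a player in $J(j)$. Hence the strategy is based on $J(j)$.
\end{IEEEproof}

\begin{thm}[Hardness]\label{lower}
For every architecture of depth $d\ge1$, the modular nonblocking control problem is $d$-EXPTIME-hard, even if only private events are controllable.
\end{thm}
\begin{IEEEproof}
Take channels as in~\eqref{chain}. Place player $d$ in $D_d\cap I$ and the referee in another component of $D_d$. For $j<d$, place player $j$ in $(D_j\cap I)\setminus D_{j+1}$. The line of player $d$ is one hop in $D_d$. The line of player $j<d$ goes through $D_d$ to the component of player $d$ and then through $D_j$. Since player $j$ belongs to $D_i$ iff $i\le j$, we have $J(j)=\{1,\ldots,j\}$.

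A {\em ring machine\/} has a finite control and a circular tape with $N$ cells. Initially the scanned cell contains $\triangleright$ and the other cells are blank. In each step, an existential bit and then a universal bit are chosen. Together with the control state and the scanned symbol, they determine the next state and the symbol written. The head then moves one cell clockwise. The machine {\em accepts\/} if the existential bits can be chosen, depending on the earlier bits, so that it never enters its rejecting state.

Let $L$ be in $d$-EXPTIME. It is decided by an alternating Turing machine that halts on all branches and uses space $\exp_{d-1}(p(|z|))$ on input $z$, for a polynomial $p$ with $p(|z|)>|z|$. From $z$ we construct, in polynomial time, a ring machine $B_1$ that writes $z$ on the tape and simulates each step in a bounded number of laps. It keeps a mark at the simulated head position. To move the mark left, it guesses the preceding cell existentially and rejects if the guess is wrong or missing. If the simulated machine accepts, $B_1$ idles forever. For every $N>\exp_{d-1}(p(|z|))$, the machine $B_1$ accepts on $N$ cells iff $z\in L$.

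Let $B_2,\ldots,B_d$ be copies of a ring machine that ignores the two bits and serves as a timer. It uses the $N-1$ blank cells as a binary counter and adds one in every lap. It {\em rings\/} once, when it returns to $\triangleright$ after the first overflow. This happens in step $T(N)=N2^{N-1}+1$, and $T(N)>2^N$ for $N\ge2$. Put
\[
N_d=p(|z|)+1\qquad\text{and}\qquad N_j=T(N_{j+1})\ \text{ for } j<d\,.
\]
Then $N_1>\exp_{d-1}(p(|z|))$.

In the game, the referee keeps the control state of $B_j$, and player $j$ is meant to keep its tape with $N_j$ cells. The game proceeds in rounds and has levels $1,\ldots,d+1$. Level~$1$ runs from the first round. At the beginning of a round, the referee may start any number of further levels, in increasing order. Level $d+1$ is an internal counter of the referee that rings in its $N_d$th round.

In every round, for each running level $j\le d$ in turn, the referee asks player $j$ for the scanned symbol and performs a step of $B_j$ with that symbol. Player~$1$ also supplies the existential bit. The referee then chooses the universal bit and includes it in its next question to player~$1$. The questions carry no other information.

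The referee rejects if $B_1$ rejects or if the first symbol reported by a player is not $\triangleright$. It also audits each level $j\le d$ once. Suppose that level $j+1$ starts in round $r$ and rings in round $r'$. The referee rejects unless both of the following conditions hold.
\begin{itemize}
\item In round $r'+1$, player $j$ reports the symbol that $B_j$ wrote in round $r$.
\item If level $j$ also started in round $r$, then player $j$ reports blanks in rounds $r+1,\ldots,r'$.
\end{itemize}
Since $d$ is fixed, the referee has polynomial size.

Call a report of player $j$ {\em true\/} if it is the symbol scanned on a tape with $N_j$ cells, given the symbols written so far. If all reports of player $j+1$ are true, or if $j=d$, then $r'+1=r+N_j$. This is the round in which the cell written in round $r$ is scanned again.

If $z\in L$, let all players report truly, and let player~$1$ choose the bits so that $B_1$ never rejects. These strategies pass all audits, and the strategy of $j$ is based on $\{j\}$. By Lemma~\ref{game}, the plant has a solution.

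Conversely, let the team win with strategies based on $J(j)$. We show, for $j=d,\ldots,1$, that all reports of player $j$ are true in all plays. Suppose that the first false report of player $j$ in some play occurs in step $t$ of $B_j$. Then $t>1$, since the play is not rejected. Consider the play in which the referee makes the same choices for levels $1,\ldots,j$, starts level $j+1$ in the round of step $\max(1,t-N_j)$ of $B_j$, and starts no higher level. This play is not rejected either. The players $1,\ldots,j$ answer as before, because their strategies do not use the queries of higher levels. By the induction hypothesis, or by construction if $j=d$, level $j+1$ rings in its $N_j$th round. Hence the false report violates the first audit condition if $t>N_j$, and the second otherwise. This is a contradiction.

Thus player~$1$ reports truly and prevents $B_1$ from rejecting, whatever the universal bits are. Therefore $z\in L$.
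\end{IEEEproof}

For undecidability, we use constraints on two sequences. Let $\Lambda$ be a finite set of labels. A {\em constraint\/} is a tuple $(u,v,Y,R)$ with integers $u,v\ge1$, $Y\subseteq\mathbb Z_6$, and $R\subseteq\Lambda^2$. Maps $\alpha,\beta\colon\{1,2,\ldots\}\to\Lambda$ {\em satisfy\/} it if
\[
(\alpha(ux),\beta(vx))\in R\quad\text{for all } x\ge1 \text{ with } x\bmod6\in Y.
\]

\begin{lem}\label{constraints}
No decidable set contains all finite sets of constraints satisfiable by periodic maps and no unsatisfiable one.
\end{lem}
\begin{IEEEproof}
Consider deterministic two-counter machines started with zero counters. They simulate Turing machines~\cite{Minsky}, so no decidable set separates those that halt in an accepting state from those that halt in a rejecting state.

Given a machine, let the labels be the sets of its states. Associate the counters with the primes $2$ and $3$, and let $\nu_p(x)$ be the exponent of $p$ in $x$. Each of the following conditions, required for all $x\ge1$, is a constraint.
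\begin{itemize}
\item $\alpha(x)=\beta(x)$, and this set does not contain the rejecting state.
\item If $x$ is coprime to $6$, then $\alpha(x)$ contains the initial state.
\item If state $s$ increments counter $p$ and goes to $s'$, then $s\in\alpha(x)$ implies $s'\in\beta(px)$.
\item If $s$ decrements a positive counter $p$ and goes to $s'$, then $s\in\alpha(px)$ implies $s'\in\beta(x)$.
\item If $s$ goes to $s'$ when counter $p$ is zero, then $s\in\alpha(x)$ and $p\nmid x$ imply $s'\in\beta(x)$.
\end{itemize}
By induction along the run, the constraints force $s\in\alpha(2^i3^j)$ for every configuration $(s,i,j)$ of the run. They are thus unsatisfiable if the machine rejects.

If the machine accepts, let $\alpha(x)=\beta(x)$ be the set of states $s$ such that $(s,\nu_2(x),\nu_3(x))$ occurs in the run. These maps satisfy the constraints. The counters stay below some bound $k$, and hence the maps have period $6^k$.
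\end{IEEEproof}

\begin{thm}[Undecidability]\label{undec}
For every architecture with a bypass, both the existence of a solution and the existence of a finite-state solution are undecidable, even if only private events are controllable.
\end{thm}
\begin{IEEEproof}
Take a shortest bypass $D_1,\ldots,D_k$ between $i$ and $j$, and choose components $i_t\in D_t\cap D_{t+1}$ for $t<k$. They are distinct from each other and from $i$ and $j$. Place the referee in $i_1$ and two players in $i$ and $j$. The line to $i$ uses $D_1$, and the line to $j$ uses $D_2,\ldots,D_k$. Neither player belongs to a channel of the other line. Hence both parts of Lemma~\ref{game} concern strategies based on the player's own queries.

Given a set of constraints, the referee chooses one of them, say $(u,v,Y,R)$. It then repeats a round in which it asks the first player $u$ times and the second player $v$ times. The question is always the same, and the answers are labels. The referee counts the rounds modulo $6$. After round $x$, it rejects if $x\bmod6\in Y$ and the pair of the latest answers of the two players is not in $R$.

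Under a strategy based on the player's own queries, the $x$th answer depends only on $x$. The two strategies thus amount to maps $\alpha$ and $\beta$, and the team wins iff these maps satisfy all constraints. By Lemma~\ref{game}, periodic satisfying maps give a finite-state solution, and any solution gives satisfying maps. An algorithm for either problem would contradict Lemma~\ref{constraints}.
\end{IEEEproof}

\subsection{One and Two Shared Events}
So far, a channel could carry any number of events. We now bound the number of shared events, as was done for verification in~\cite{M18}. In the next theorem, the number of components is part of the input.

\begin{thm}[One shared event]\label{one}
For plants with at most one shared event, the modular nonblocking control problem is PSPACE-complete. It is PSPACE-hard already for two components.
\end{thm}
\begin{IEEEproof}
Let $a$ be the shared event. Components without $a$ can be treated separately, so assume that all components contain it. Let $\M$ be the product of the units $\A_i^{\{a\}}$. By Lemma~\ref{leaf}, applied to one component at a time, there is a solution iff $\M$ has a nonblocking closed loop.

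The states and commands of $\M$ have descriptions of polynomial size. Between two events $a$, the components move independently. Hence, if $X=X_1\times\cdots\times X_n$, then $\cl(X,c)$ and $\nxt(X,c,a)$ are again products, computable componentwise. Define a graph on these product sets, including $\emptyset$. It has an edge labeled $c$ from $X\ne\emptyset$ to $\nxt(X,c,a)$ if every $q\in\cl(X,c)$ has a step under $c$.

We claim that $\M$ has a nonblocking closed loop iff some node $X$ reachable from $\{q_0\}$ has the following property. For every $q\in X$, there is a nonempty closed walk from $X$ whose successive commands allow steps from $(X,q)$ ending with the label $\checkmark$, possibly before the walk ends. The node $\emptyset$ has this property trivially.

A strategy with a nonblocking closed loop defines a walk from $\{q_0\}$. Either it reaches $\emptyset$, or it visits some $X$ infinitely often. In the latter case, every $q\in X$ can reach marking after the first visit, and a later visit closes the walk.

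Conversely, fix a path to $X$ and the closed walks, and let $C_\eps(X')$ consist of the labels of their edges that leave $X'$. With $\Gamma=\emptyset$ as in Lemma~\ref{root}, the set $\{q_0\}$ is live, and (C1) and (C2) hold. From any $(X',q')$ with $X'$ live and $q'\in X'$, follow these edges towards $X$. By (C2), we either find a step labeled $\checkmark$ or arrive at $(X,q)$ with $q\in X$, where the closed walk for $q$ applies. Thus (C3) holds, and the claim follows from Lemma~\ref{schedule}.

An edge can be tested in polynomial space by enumerating the states $q$. The path, the closed walks, and the steps can be guessed on the fly, for one $q\in X$ after another. The problem is therefore in $\text{NPSPACE}=\text{PSPACE}$.

For hardness, we use alternating automata over one letter. Such an automaton has states $Q$, an initial state $q_0$, accepting states $F$, and, for each $q\in Q$, a formula $\varphi_q$ built from states by $\land$ and $\lor$. A state $q$ accepts $0$ iff $q\in F$. It accepts $t+1$ iff $\varphi_q$ holds when exactly the states accepting $t$ are true. It is PSPACE-complete to decide whether $q_0$ accepts some number~\cite{JS07}.

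The states of $\A_1$ are the pairs $(q,\psi)$, where $\psi$ is a subformula of $\varphi_q$. The initial state is $(q_0,\varphi_{q_0})$, and $(q,\psi)$ is marked iff $q\in F$. Private events lead from $\psi$ to its immediate subformulas. They are controllable for a disjunction and uncontrollable for a conjunction. If $\psi$ is a state $p$, the uncontrollable event $a$ leads to $(p,\varphi_p)$. The automaton $\A_2$ is a trim DFA marking $(ga)^*h$, where $g$ and $h$ are private and controllable.

If $q_0$ accepts $T$, let $S_2$ allow only the prefixes of $(ga)^Th$. After $t<T$ events $a$, let $S_1$ select only disjuncts that hold when the states accepting $T-t-1$ are true. Then $\A_1$ can always proceed to the next $a$, and after $T$ such events it is in a marked state. This is a solution.

Conversely, given a solution, let $T$ be least such that $S_2/\A_2$ generates $(ga)^Th$. A string of $S_1/\A_1$ with $T$ events $a$ is compatible with $(ga)^Th$, which has no proper extension. It must therefore lead to a pair $(q,\psi)$ with $q\in F$. A string with $t<T$ events $a$ is compatible with $(ga)^t$. By the choice of $T$, it must have an extension with another $a$. Hence, at such a time, $S_1$ enables a disjunct in every disjunction it reaches. Backward induction on $t$ shows that every state $q$ entered after $t$ events $a$ accepts $T-t$. In particular, $q_0$ accepts $T$.
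\end{IEEEproof}

\begin{thm}[Two shared events]\label{two}
The existence of a solution, and of a finite-state solution, is undecidable for plants with three components such that $\Sigma_1\cap\Sigma_2=\{a\}$, $\Sigma_2\cap\Sigma_3=\{b\}$, and $\Sigma_1\cap\Sigma_3=\emptyset$.
\end{thm}
\begin{IEEEproof}
Take a set of constraints with labels $1,\ldots,K-2$. The automaton $\A_1$ has an initial state $s$ and, for every label $\lambda$, a private controllable event from $s$ to a state $t_\lambda$. Two paths leave $t_\lambda$. The {\em continuing\/} path is labeled $a^K$ and returns to $s$; its state after $a^{K-1}$ is marked. The {\em reporting\/} path is labeled by a private event followed by $a^\lambda$; its last state is marked and has no outgoing transitions. No other states are marked, and no other events are controllable. The automaton $\A_3$ is a copy with $b$ in place of $a$ and with its own private events.

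The automaton $\A_2$ has no controllable events. By a private event, it selects a constraint $(u,v,Y,R)$. It then repeats $a^{uK}b^{vK}$, counting the repetitions modulo $6$. From each state described so far, a private event leads to a marked {\em free\/} state with self-loops under $a$ and $b$. After $x\ge1$ complete repetitions with $x\bmod6\in Y$, another private event leads to the point $(0,0)$ of a grid $\{0,\ldots,K-1\}^2$. Within the grid, which is never left, $a$ increases the first coordinate and $b$ the second. A point is marked unless it is a pair of labels outside $R$.

Let periodic maps $\alpha$ and $\beta$ satisfy the constraints. After $xK$ events $a$, let $S_1$ enable only the label $\alpha(x)$, with an arbitrary label for $x=0$. Define $S_3$ from $\beta$ in the same way. These supervisors are finite-state. If $\A_2$ is outside the grid, it can go to the free state, and the other two components can then reach marking. Suppose that $\A_2$ has entered the grid after $x$ repetitions. If $\A_1$ is on a reporting path, it reaches marking at first coordinate $\alpha(ux)$. Otherwise it can reach marking at first coordinate $K-1$. Likewise, $\A_3$ can reach marking at second coordinate $\beta(vx)$ or $K-1$. All four resulting points are marked, so we have a solution.

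Conversely, consider any solution. Every string of $S_1/\A_1$ occurs in the composition, because $\A_2$ may go to the free state at once. Hence $S_1$ enables some label whenever $\A_1$ is in $s$. Always follow the least enabled label and the continuing path, and let $\alpha(x)$ be the label taken after $xK$ events $a$. Define $\beta$ from $S_3$ in the same way.

For a constraint $(u,v,Y,R)$ and $x\ge1$ with $x\bmod6\in Y$, the composition can reach a state in which $\A_2$ is at $(0,0)$, and $\A_1$ and $\A_3$ have just entered the reporting paths for $\alpha(ux)$ and $\beta(vx)$. A marked extension must end at the point $(\alpha(ux),\beta(vx))$, which therefore belongs to $R$. Thus the constraints are satisfiable, and Lemma~\ref{constraints} completes the proof.
\end{IEEEproof}

\section{Conclusion}
For a fixed architecture, the existence of jointly nonblocking local supervisors is decidable exactly when every two supervised components are separated by the events they have in common. Finite-state supervisors then suffice, and each level of nesting costs exactly one exponential. The results concern the existence of a solution, and the supervisors we construct need not be maximally permissive. We have also not classified the variant in which shared events may be uncontrollable and every local closed loop must be nonblocking on its own.

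\end{document}
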